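# Proportional hazard regression with arbitrary covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Cox's partial likelihood without boundedness or exponential moment conditions on the covariate law and without truncation of the time axis. For independent subjects and a continuous baseline, we bound the error of the normal and chi-square approximations in terms of the dimension and one explicit leverage coefficient. The bound holds for every design, coefficient vector and censoring pattern with nonsingular information. For time independent covariates, a version with estimated leverage is also given. In identifiable iid right censored models, the classical limit theory holds if the covariates have finite variance, and for a single covariate with nonzero effect it holds for every covariate law. In any fixed dimension and for every covariate law, the estimate in these models converges at rate $\sqrt{\log n/n}$. In dimension three or more this rate cannot be improved.

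*Key words: Cox model, censored data, heavy tails, leverage, Wilks' theorem.*

## 1 Introduction

The proportional hazard model specifies the distribution of a failure time $T$, given a covariate $Z\in\mathbb R^d$, by
$$P(T>t\mid Z=z)=\exp\{-\Gamma(t)e^{\theta^Tz}\},\tag{1}$$
where $\Gamma$ is an unknown nondecreasing function. The coefficient $\theta$ is estimated by maximizing the partial likelihood of Cox (1972, 1975). Tests and confidence sets are then referred to the normal and chi-square distributions.

The standard justification restricts the covariates. Tsiatis (1981) and Andersen and Gill (1982) use exponential moment conditions such as
$$E\sup_{\beta\in\mathcal B}|Z|^2e^{\beta^TZ}<\infty,\tag{2}$$
where $\mathcal B$ is a neighbourhood of $\theta$. They also end the study while a positive fraction of subjects is still at risk. To cover the whole time axis, Andersen and Gill take bounded covariates. Similar conditions remain in use (Durot and Musta, 2019; Miller, 2021). More general sufficient conditions were given by Arjas and Haara (1988) and by Hjort and Pollard (1993). The convexity argument of the latter allows unbounded covariates when the normalized information is assumed to converge.

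In a study of conditional quantiles in transformation models, Dabrowska (2005) pointed out that (2) is a constraint on $\theta$ which depends on the unknown law of $Z$. For a lognormal covariate it excludes every positive coefficient. She therefore worked with bounded covariates. This leaves open what the unconstrained estimate does when nothing is known about the covariate law.

For least squares, asymptotic normality is governed by the largest leverage of the design (Huber, 1973). We give an analogue for the partial likelihood. For covariate values $z_1,\dots,z_n$ and information matrix $I$, the relevant quantity is
$$\lambda=\max_{i,j}\frac{|I^{-1/2}(z_i-z_j)|}{1+|\theta^T(z_i-z_j)|/\log n}.$$
The numerator is the usual measure of leverage. The denominator reflects the fact that subjects whose linear predictors differ by much more than $\log n$ practically never compete for a failure.

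We show that the errors of the normal and chi-square approximations are at most $C(d^{3/2}\lambda)^{1/4}$, with an absolute constant $C$. Subjects are assumed independent and $\Gamma$ continuous. Convergence of the observed information is not assumed. It follows from the Efron–Stein inequality, because deleting one subject changes the accumulated information by an amount of order $\lambda^2$.

For identifiable iid right censored samples with time independent covariates, this shows that finite variance can replace (2). One covariate may even have an arbitrary law, provided its coefficient is not zero. With no tail condition at all, we prove that the estimate converges at rate $\sqrt{\log n/n}$. For $d\ge3$ we construct covariate and censoring laws under which the logarithm is needed and Wilks' theorem fails. Thus no side condition on $\theta$ is ever needed for consistency, but the chi-square approximation does need some condition on the covariates.

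Several of our tools are borrowed. The use of concavity follows Hjort and Pollard (1993), and Lemma 1 is a self-concordance bound in the spirit of Bach (2010). The normal approximation uses Lindeberg's method for martingales, as in Bolthausen (1982). Lemma 3 is a likelihood ratio inequality of the type given by Wong and Shen (1995). Design-free bounds of order $d\log n$ are known for logistic regression (Qian, Rakhlin and Zhivotovskiy, 2024), and points on a convex curve are a familiar source of unfavourable designs in that setting.

Section 2 states the results and Section 3 gives examples. The proofs are in Section 4.

## 2 Estimation

Let $N_i(t)$ count the observed failure of subject $i$, and let $Y_i(t)$ indicate that the subject is at risk. Put $N=\sum_iN_i$. Integrals without limits extend over the whole time axis.

**Condition 1**

(i) We have $n\ge3$, and the covariates $z_i(t)\in\mathbb R^d$ are nonrandom bounded measurable functions of time.

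(ii) The pairs $(N_i,Y_i)$ are independent. Each $N_i$ has at most one jump, and $Y_i$ is a predictable process with values in $\{0,1\}$.

(iii) The compensator of $N_i$ is $\int_0^\cdot Y_ie^{\theta^Tz_i}\,d\Gamma$, where $\Gamma$ is continuous and nondecreasing.

The bound in (i) may depend on $n$ and enters none of the results. Random external covariates are handled by conditioning on them. Subjects may have different censoring laws and may enter the study late.

Define the weights
$$\pi_i(t,\beta)=\frac{Y_i(t)e^{\beta^Tz_i(t)}}{\sum_jY_j(t)e^{\beta^Tz_j(t)}}.$$
Let $\bar z(t,\beta)$ and $V(t,\beta)$ be the mean and covariance matrix of the covariates under these weights. The log partial likelihood and its negative Hessian are
$$\ell(\beta)=\sum_i\int\log\pi_i(t,\beta)\,dN_i(t),\qquad J(\beta)=\int V(t,\beta)\,dN(t).$$
The function $\ell$ is concave, and the null space of $J(\beta)$ does not depend on $\beta$. We write $\hat\theta$ for the unique maximizer of $\ell$ when there is one, and set
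$$U=\nabla\ell(\theta),\qquad \hat J=J(\hat\theta),\qquad I=EJ(\theta).$$

For a $q\times d$ matrix $A$ of rank $q$, the likelihood ratio and Wald statistics for $A\theta$ are
$$LR_A=2\Big\{\sup_\beta\ell(\beta)-\sup_{A\beta=A\theta}\ell(\beta)\Big\},\qquad
W_A=(\hat\theta-\theta)^TA^T(A\hat J^{-1}A^T)^{-1}A(\hat\theta-\theta).$$
We write $LR$ when $q=d$. Statistics involving $\hat\theta$ may be defined arbitrarily when $\hat\theta$ does not exist.

For a positive definite matrix $B$ put
$$\lambda(\beta,B)=\sup_t\max_{i,j}\frac{|B^{-1/2}(z_i(t)-z_j(t))|}{1+|\beta^T(z_i(t)-z_j(t))|/\log n},\tag{3}$$
and let $\lambda=\lambda(\theta,I)$. The operator norm is denoted by $\|\cdot\|$ and the identity matrix by $\mathrm{Id}$.

**Proposition 1** Suppose that Condition 1 holds and $I$ is nonsingular. Let $\eta=(d^{3/2}\lambda)^{1/4}$. There is an absolute constant $C$ with the following properties.

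(i) With probability at least $1-C\eta$, the estimate $\hat\theta$ exists and
$$|I^{1/2}(\hat\theta-\theta)-I^{-1/2}U|\le C\eta,\qquad\|I^{-1/2}\hat JI^{-1/2}-\mathrm{Id}\|\le C\eta.$$

(ii) For every $v\ne0$,
$$\sup_x\Big|P\Big(v^T(\hat\theta-\theta)\le x\sqrt{v^TI^{-1}v}\Big)-\Phi(x)\Big|\le C\eta,$$
where $\Phi$ is the standard normal distribution function.

(iii) For every $A$, and for $S=LR_A$ or $S=W_A$,
$$\sup_x|P(S\le x)-P(\chi^2_q\le x)|\le C\eta.$$

All ingredients of the model, including $d$, $\theta$ and $\Gamma$, may change with $n$. To apply the proposition one needs only a lower bound on $I$. The condition $d^{3/2}\lambda\to0$ is sufficient and is not claimed to be necessary. We have not optimized the exponents or evaluated the constant. The factor $\log n$ in (3) cannot be replaced by one of smaller order (Section 3).

The leverage can be estimated by $\hat\lambda=\lambda(\hat\theta,\hat J)$, with $\hat\lambda=\infty$ if $\hat\theta$ does not exist. The next result makes no assumption on the size of $\lambda$ or on $I$. Let $x_{q,\alpha}$ be the upper $\alpha$ point of $\chi^2_q$.

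**Proposition 2** Suppose that Condition 1 holds and the covariates do not depend on time. There are absolute constants $c,C>0$ such that, if $0<\epsilon\le c/\sqrt{d\log n}$, then
$$P(\hat\lambda\le\epsilon,\ S>x_{q,\alpha})\le\alpha+C(d^{3/2}\epsilon)^{2/9}+n^{-1}$$
for every $A$ and for $S=LR_A$ or $S=W_A$.

Thus, if the usual confidence set is reported only when $\hat\lambda$ is small, the probability of reporting a set that misses $A\theta$ is at most about $\alpha$. This holds uniformly over all designs. The proof also shows that $\hat\lambda\le3\lambda$ with probability at least $1-C\eta$, so the set is reported when the design is favourable.

We now turn to random samples. Here $d$ and the underlying distribution are fixed.

**Condition 2**

(i) The triples $(X_i,\delta_i,Z_i)$ are iid copies of $(X,\delta,Z)$, where $X=T\wedge\tilde T$ and $\delta=1(T\le\tilde T)$.

(ii) The failure time $T$ follows (1) with continuous $\Gamma$ and $\Gamma(0)=0$. It is conditionally independent of the censoring time $\tilde T$ given $Z$.

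(iii) We have $P(\delta=1)>0$, and the law of $Z$ given $\delta=1$ is not concentrated on a hyperplane.

Part (iii) is the identifiability condition. Without it $\ell$ is constant in some direction. Put $Y(t)=1(X\ge t)$ and
$$\mu(t)=E(Z\mid X=t,\delta=1),\qquad\Sigma=E\,\delta\,(Z-\mu(X))^{\otimes2}.$$
The matrix $\Sigma$ is the usual information for $\theta$ (Begun, Hall, Huang and Wellner, 1983). Let $M_i$ be $N_i$ minus its compensator.

**Proposition 3** Suppose that Condition 2 holds and that
$$E|Z-b\,\theta^TZ|^2<\infty\quad\text{for some }b\in\mathbb R^d.\tag{4}$$
Then $\Sigma$ is finite and nonsingular, $\hat J/n\to_P\Sigma$, and
$$\sqrt n(\hat\theta-\theta)=\Sigma^{-1}\frac1{\sqrt n}\sum_i\int(Z_i-\mu)\,dM_i+o_P(1)\ \Rightarrow\ \mathcal N(0,\Sigma^{-1}).$$
The statistics $LR_A$ and $W_A$ converge in law to $\chi^2_q$.

With $b=0$, (4) says that $Z$ has finite variance. It also holds if the first covariate is arbitrary, $\theta_1\ne0$, and the other covariates have finite variance. For this case take $b=(1/\theta_1,0,\dots,0)^T$.

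The last result imposes no tail condition.

**Proposition 4**

(i) Under Condition 2, $\hat\theta$ exists with probability tending to one and
$$|\hat\theta-\theta|=O_P\big(\sqrt{\log n/n}\big).$$
For $d=1$ the error is $O_P(n^{-1/2})$.

(ii) Let $d\ge3$ and $\omega_n=o(\log n)$. There is a model satisfying Condition 2, with censoring that depends on the covariates, such that
$$\limsup_nP\Big(n|\hat\theta-\theta|^2>\omega_n,\ LR>\tfrac14\log n\Big)\ge e^{-2}.$$

We do not know the exact worst-case rate for $d=2$.

## 3 Examples

*A single covariate.* Let $d=1$ and assume Condition 2. If $Z$ is lognormal, Proposition 3 applies for every real $\theta$. The restriction $\theta\le0$ imposed by (2) is therefore unnecessary. If $\theta\ne0$, the proposition applies to every law of $Z$. For a Cauchy covariate, for instance, $\max_i|Z_i|/\sqrt n\to\infty$ in probability, yet $\lambda=O_P(\log n/\sqrt n)$.

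*Several covariates of infinite variance.* Let $d\ge2$ and $\theta\ne0$. Suppose that $Z$ has the spherical Student density proportional to $(1+|z|^2)^{-(d+\nu)/2}$, with $1<\nu<2$. Assume Condition 2 and
$$\inf_zP(\tilde T\ge t_0\mid Z=z)>0\quad\text{for some }t_0\text{ with }\Gamma(t_0)>0.$$
Here (4) fails. Nevertheless, with $I$ computed conditionally on the covariates, we show in Section 4 that
$$\lambda\to_P0,\qquad(\hat\theta-\theta)^\perp=O_P\big(n^{-3/(2+2\nu)}\big),\tag{5}$$
where $\perp$ denotes the component orthogonal to $\theta$. The usual confidence sets thus keep their asymptotic level, and the direction of $\theta$ is estimated faster than $n^{-1/2}$.

*The factor $\log n$.* Take $d=1$, $\theta=1$, $\Gamma(t)=t$ and no censoring. Let $z_1=\log n$ and $z_i=0$ for $i>1$. The first failure alone gives $I\ge(\log n)^2/5$. If $\log n$ in (3) were replaced by a sequence of smaller order, the resulting leverage would tend to zero. However, subject 1 fails first with probability $n/(2n-1)$. On that event $\ell$ is strictly increasing and $\hat\theta$ does not exist.

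## 4 Proofs

The letters $c,C$ denote positive constants. They are absolute in Lemmas 1–3 and in the proofs of Propositions 1 and 2, and may depend on the model elsewhere. Put $L=\log n\ge1$. All the statements concerned are invariant under invertible linear changes of the covariates, so the matrix $B$ in (3) can be taken to be $\mathrm{Id}$.

Let $r_j=Y_je^{\theta^Tz_j}$ and $R=\sum_jr_j$. Define
$$Q_t=\int_0^tR\,V(\cdot,\theta)\,d\Gamma,\qquad Q=Q_\infty.$$
The score process $U_t=\sum_j\int_0^t(z_j-\bar z(\cdot,\theta))\,dN_j$ is a martingale with predictable variation $Q_t$, and $EQ=I$. For every vector $a$,
$$R\,a^TV(\cdot,\theta)a=\min_m\sum_jr_j(a^Tz_j-m)^2.\tag{6}$$

For given $t$ and $\beta$, and for $j$ at risk, write
$$y_j=z_j-\bar z,\qquad g_j=\max_{k\text{ at risk}}\beta^Tz_k-\beta^Tz_j.$$
We call $j$ *remote* if $g_j>8L$.

**Lemma 1** Suppose that $\lambda(\beta,\mathrm{Id})\le\lambda\le1$. The following bounds hold for every realization.

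(i) We have $|y_j|\le C\lambda(1+g_j/L)$ and $\operatorname{tr}V\le C\lambda^2$. Moreover,
$$\sum_{j\text{ remote}}\pi_j(1+g_j)^3e^{g_j/2}\le Cn^{-2}.\tag{7}$$

(ii) If $|a|\le c/\lambda$, then $\|J(\beta+a)-J(\beta)\|\le C\lambda|a|\,(1+\|J(\beta)\|)$.

*Proof.* Since $\pi_j\le e^{-g_j}$, each term in (7) is at most $Ce^{-3g_j/8}\le Cn^{-3}$. This proves (7).

Let $z_*$ be the covariate of a subject with $g_j=0$. By (3), $|z_j-z_*|\le\lambda(1+g_j/L)$. Averaging and using (7) gives $|\bar z-z_*|\le C\lambda$, and the rest of (i) follows.

For (ii), choose $c$ so that $|a^Ty_j|\le(1+g_j)/2$ for all $j$ at risk. For subjects who are not remote we have $|a^Ty_j|\le C\lambda|a|\le C$. Let $v$ be a unit vector. The inequality $|e^x-1|\le|x|e^{|x|}$ and (7) give
$$\sum_j\pi_j|e^{a^Ty_j}-1|\,|v^Ty_j|^p\le C\lambda|a|\{(v^TVv)^{p/2}+n^{-2}\},\qquad p=0,1,2.$$
Put $m_p=\sum_j\pi_je^{a^Ty_j}(v^Ty_j)^p$. Then $m_0\ge1$ by Jensen's inequality, and
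$$v^TV(t,\beta+a)v=m_2/m_0-(m_1/m_0)^2.$$
At $a=0$ the three moments are $1$, $0$ and $v^TVv$. Hence
$$|v^T\{V(t,\beta+a)-V(t,\beta)\}v|\le C\lambda|a|(v^TVv+n^{-2}).$$
Summing over the at most $n$ failures proves (ii). $\Box$

**Lemma 2** Suppose that $I=\mathrm{Id}$ and $\lambda\le1$. With $\|\cdot\|_F$ the Frobenius norm,
$$E\|Q-\mathrm{Id}\|_F^2+E\|J(\theta)-\mathrm{Id}\|_F^2\le Cd\lambda^2,\qquad E\int\sum_jr_j|y_j|^3\,d\Gamma\le Cd\lambda.$$

*Proof.* We use Lemma 1 at $\beta=\theta$. It gives $\sum_j\pi_j|y_j|^3\le C\lambda\operatorname{tr}V+C\lambda^3n^{-2}$. Since $E\operatorname{tr}Q=d$ and $E\int R\,d\Gamma\le n$, the second assertion follows.

The difference $J(\theta)-Q$ is the terminal value of a martingale, and
$$E\|J(\theta)-Q\|_F^2=E\int\|V\|_F^2R\,d\Gamma\le C\lambda^2E\operatorname{tr}Q=Cd\lambda^2.$$
It remains to bound the fluctuation of $Q$.

The matrix $Q$ is a function of the independent processes $Y_1,\dots,Y_n$. Let a superscript $(i)$ indicate that subject $i$ is deleted. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1), applied to each entry, gives
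$$E\|Q-\mathrm{Id}\|_F^2\le\sum_iE\|Q-Q^{(i)}\|_F^2.\tag{8}$$
The updating formula for a weighted covariance is
$$RV-R^{(i)}V^{(i)}=r_i(1-\pi_i)(z_i-\bar z^{(i)})^{\otimes2},$$
where the right side is zero if $\pi_i=1$. This matrix is nonnegative definite. By Jensen's inequality its trace is at most $r_iF_i$, where
$$F_i=\sum_j\pi_j|z_i-z_j|^2=|y_i|^2+\operatorname{tr}V.$$
Consequently $\|Q-Q^{(i)}\|_F\le D_i+D_i'$. Here $D_i$ is the integral of $r_iF_i\,d\Gamma$ over the times when $i$ is not remote, and $D_i'$ is the integral over the times when it is.

If a continuous process $D_t$ is the compensator of an increasing process bounded by $K$, then
$$ED_\infty^2=2E\int E(D_\infty-D_t\mid\mathcal F_t)\,dD_t\le2K\,ED_\infty.\tag{9}$$
Now $D_i$ is the terminal value of the compensator of $\int1(i\text{ not remote})F_i\,dN_i$. This process is bounded by $C\lambda^2$, because $N_i$ jumps at most once. Since $\sum_ir_iF_i=2R\operatorname{tr}V$, we obtain
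$$\sum_iED_i^2\le C\lambda^2\sum_iED_i\le Cd\lambda^2.$$

By (7), $\sum_iD_i'\le C\lambda^2n^{-2}\int R\,d\Gamma$. Applying (9) to $N$ gives $E(\int R\,d\Gamma)^2\le2n^2$. Thus $\sum_iED_i'^2\le C\lambda^4n^{-2}$. Substitution in (8) completes the proof. $\Box$

*Proof of Proposition 1.* Take $I=\mathrm{Id}$. We may assume that $\eta$ is below a small absolute constant, since otherwise the assertions are trivial.

We first approximate the law of the score. Let $p(u)$ be either $v^Tu$ with $|v|=1$, or $|\Pi u|$ with $\Pi$ a nonzero orthogonal projection. Let $\xi\sim\mathcal N(0,\mathrm{Id})$. We claim that
$$\sup_x|P(p(U)\le x)-P(p(\xi)\le x)|\le C\eta.\tag{10}$$

The density of $p(\xi)$ is at most one. Given $x$, with $x\ge0$ in the second case, choose a smooth function $f$ of $p(u)$ which takes values in $[0,1]$, equals 1 for $p(u)\le x+\eta$ and vanishes for $p(u)\ge x+2\eta$. We can arrange that its derivatives in $u$ of order $k\le3$ have operator norm at most $C\eta^{-k}$. It suffices to show that $|Ef(U)-Ef(\xi)|\le C\eta$.

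For nonnegative definite $G$ put $\Psi(u,G)=Ef(u+G^{1/2}\xi)$. Then $\partial\Psi/\partial G=\frac12\nabla_u^2\Psi$, and
$$|\Psi(u,G+G')-\Psi(u,G)|\le C\eta^{-2}\operatorname{tr}G'\tag{11}$$
for nonnegative definite $G'$. Let
$$\kappa=\eta^3/d,\qquad G_t=(1+\kappa)\mathrm{Id}-Q_t,\qquad\sigma=\inf\{t:\|Q_t\|\ge1+\kappa\}.$$
By Lemma 2, $P(\sigma<\infty)\le Cd\lambda^2/\kappa^2=C\eta^2$.

Since $\sum_jr_jy_j=0$, the compensator of $\Psi(U_t,G_t)$ up to time $\sigma$ is
$$\int\sum_jr_j\Big\{\Psi(U_{t-}+y_j,G_t)-\Psi-y_j^T\nabla_u\Psi-\tfrac12y_j^T\nabla_u^2\Psi\,y_j\Big\}d\Gamma,$$
where omitted arguments are $(U_{t-},G_t)$. Taylor's formula and Lemma 2 yield
$$|E\Psi(U_\sigma,G_\sigma)-\Psi(0,(1+\kappa)\mathrm{Id})|\le C\eta^{-3}d\lambda\le C\eta.$$
By (11), the second term on the left is within $C\eta$ of $Ef(\xi)$. On $\{\sigma=\infty\}$, again by (11),
$$|\Psi(U,G_\infty)-f(U)|\le C\eta^{-2}\big(d\kappa+\sqrt d\,\|Q-\mathrm{Id}\|_F\big).$$
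The right side has mean at most $C\eta$. This proves (10).

Next let $\rho=\sqrt{d/\eta}$. By Chebyshev's inequality and Lemma 2, the event
$$|U|\le\rho,\qquad\|J(\theta)-\mathrm{Id}\|\le\lambda\rho\tag{12}$$
has probability at least $1-C\eta$. Note that $\lambda\rho\le\lambda\rho^2\le\eta^3$ and $\lambda\rho^3=\eta^{5/2}$. On (12), Lemma 1 gives, for all $|a|\le4\rho$,
$$\|J(\theta+a)-\mathrm{Id}\|\le C\lambda\rho,\qquad\big|\ell(\theta+a)-\ell(\theta)-a^TU+\tfrac12|a|^2\big|\le C\eta^{5/2}.$$

In particular, $\ell(\theta+a)<\ell(\theta)$ when $|a|=4\rho$. By strict concavity, the maximum over any linear subspace of vectors $a$ is attained at a unique point of this ball. The score equation gives $|\hat\theta-\theta-U|\le C\lambda\rho^2$, and (i) follows.

Let $\Pi$ be the projection onto the row space of $A$. On (12) we have
$$LR_A=|\Pi U|^2+O(\eta^{5/2}),\qquad W_A=(1+O(\lambda\rho))\,|\Pi(\hat\theta-\theta)|^2.$$
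The square roots of both statistics are therefore within $C\eta$ of $|\Pi U|$. Parts (ii) and (iii) now follow from (10). $\Box$

For the remaining results define
$$H(\beta)=\int\sum_j\Big(\sqrt{\pi_j(t,\beta)}-\sqrt{\pi_j(t,\theta)}\Big)^2dN(t).$$

**Lemma 3** Suppose that Condition 1 holds and the covariates do not depend on time. With probability at least $1-1/n$,
$$\ell(\beta)-\ell(\theta)+\tfrac12H(\beta)\le Cd\log n\quad\text{for all }\beta\in\mathbb R^d.$$

*Proof.* Let $w_j(t)$ be predictable probability weights on the risk set. Define $\ell_w$ and $H_w$ by using $w_j$ in place of $\pi_j(\cdot,\beta)$. With $\pi_j=\pi_j(\cdot,\theta)$ and $h^2=\sum_j(\sqrt{w_j}-\sqrt{\pi_j})^2$, we have
$$\sum_j\pi_j\sqrt{w_j/\pi_j}=1-h^2/2\le e^{-h^2/2}.$$
Hence $\exp\{\frac12(\ell_w-\ell(\theta)+H_w)\}$ is the terminal value of a nonnegative supermartingale started at one. Therefore
$$P(\ell_w-\ell(\theta)+H_w\ge x)\le e^{-x/2}.\tag{13}$$

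Classify the vectors $\beta$ by the signs of $\beta^T(z_i-z_j)-k/n$, for all $i,j$ and all integers $|k|\le\lceil4nL\rceil$. A family of $m$ affine functions on $\mathbb R^d$ has at most $(2m+1)^d$ sign patterns, so there are at most $n^{Cd}$ classes. Choose a representative $\beta^*$ of each class.

For $\beta$ in the class of $\beta^*$, the numbers $\beta^T(z_i-z_j)$ and $\beta^{*T}(z_i-z_j)$ either differ by at most $1/n$, or both exceed $4L$, or both lie below $-4L$. For $j$ at risk,
$$1/\pi_j(t,\beta)=\sum_iY_i(t)e^{\beta^T(z_i-z_j)}\ge1.$$
It follows that $\pi_j(t,\beta)\le(1+C/n)\pi_j(t,\beta^*)+n^{-4}$.

Take $w_j$ proportional to $\pi_j(t,\beta^*)+n^{-4}$ on the risk set. Then $\pi_j(t,\beta)\le(1+C/n)w_j$. Both are probability vectors, so $\sum_j|\pi_j(t,\beta)-w_j|\le C/n$. Summing over failures gives
$$\ell(\beta)\le\ell_w+C,\qquad H(\beta)\le2H_w+C.$$
The lemma follows from (13) and a union bound over the classes. $\Box$

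*Proof of Proposition 2.* If $I$ is singular, then so is $J(\theta)$ almost surely, and $\hat\lambda=\infty$. Assume therefore that $I$ is nonsingular.

Consider a realization for which $\hat\lambda\le\epsilon$ and the conclusion of Lemma 3 holds. Choose coordinates in which $\hat J=\mathrm{Id}$. By Lemma 1 at $\beta=\hat\theta$, there is an absolute $c_0\le1/2$ such that $J(\hat\theta+a)\ge\frac12\mathrm{Id}$ for $|a|\le c_0/\epsilon$.

If $|\theta-\hat\theta|>c_0/\epsilon$, concavity gives $\ell(\hat\theta)-\ell(\theta)\ge c_0^2/(4\epsilon^2)$. This contradicts Lemma 3 when the constant $c$ in the proposition is small. Hence $|\theta-\hat\theta|\le c_0/\epsilon$ and $J(\theta)\ge\frac12\mathrm{Id}$. Moreover,
$$|(\theta-\hat\theta)^T(z_i-z_j)|\le c_0\{1+|\hat\theta^T(z_i-z_j)|/L\}.$$
Each denominator in (3) thus loses at most a factor two when $\hat\theta$ is replaced by $\theta$. We conclude that $\lambda(\theta,J(\theta))\le3\epsilon$. The same comparison in the other direction gives $\hat\lambda\le3\lambda$ on (12).

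Now choose coordinates in which $I=\mathrm{Id}$. Let $y$ be a difference $z_i-z_j$, divided by its denominator in (3), for which $|y|=\lambda$. By the Cauchy–Schwarz inequality,
$$\lambda^4\le(y^TJ(\theta)^{-1}y)(y^TJ(\theta)y).$$
Since $Ey^TJ(\theta)y=\lambda^2$, Markov's inequality gives $P(\lambda(\theta,J(\theta))\le3\epsilon)\le9\epsilon^2/\lambda^2$.

Combining this with Proposition 1, the probability in question is at most
$$n^{-1}+\min\big\{9\epsilon^2/\lambda^2,\ \alpha+C(d^{3/2}\lambda)^{1/4}\big\}.$$
Use the first bound if $d^{3/2}\lambda\ge(d^{3/2}\epsilon)^{8/9}$ and the second otherwise. $\Box$

*Proof of Proposition 3.* Put $\tilde Z=Z-b\,\theta^TZ$. We can construct $T$ so that $\Gamma(X)e^{\theta^TZ}=\varepsilon$ on $\{\delta=1\}$, where $\varepsilon$ is standard exponential. On that event,
$$Z+b\log\Gamma(X)=\tilde Z+b\log\varepsilon,$$
and the right side is square integrable. Conditional means minimize squared error, so $\Sigma$ is finite.

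With $r(t)=Y(t)e^{\theta^TZ}$, we have $\mu=E(rZ)/Er$ and
$$\Sigma=\int E\,r(Z-\mu)^{\otimes2}d\Gamma.$$
Suppose that $a^T\Sigma a=0$. Then for $d\Gamma$-almost every $t$, $a^TZ$ is almost surely constant on $\{X\ge t\}$. These events are nested, so $a^TZ$ is almost surely constant on $\{\delta=1\}$. Condition 2(iii) gives $a=0$.

We have the decomposition
$$\frac Qn=\frac1n\sum_j\int r_j(Z_j-\mu)^{\otimes2}d\Gamma-\int\frac Rn(\bar z-\mu)^{\otimes2}d\Gamma.$$
The first term converges to $\Sigma$ in $L_1$. For almost every $t$, the law of large numbers gives $n^{-1}R|\bar z-\mu|^2\to0$ almost surely. This quantity is bounded by $n^{-1}\sum_jr_j|Z_j-\mu|^2$, a uniformly integrable sequence whose mean does not depend on $n$ and is $d\Gamma$-integrable. Dominated convergence yields
$$E\int\frac Rn|\bar z-\mu|^2d\Gamma\to0,\qquad E\|Q/n-\Sigma\|\to0.\tag{14}$$
This argument used only the finiteness of $\Sigma$.

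Given the covariates, Condition 1 holds with $I=E(Q\mid Z_1,\dots,Z_n)$. By (14), $I/n\to_P\Sigma$. Since
$$|Z_i-Z_j|\le2\max_k|\tilde Z_k|+|b|\,|\theta^T(Z_i-Z_j)|,$$
we obtain
$$\lambda=O_P\Big(n^{-1/2}\big\{\max_k|\tilde Z_k|+\log n\big\}\Big)=o_P(1).$$
Proposition 1 therefore applies conditionally. Finally,
$$U-\sum_i\int(Z_i-\mu)\,dM_i=-\sum_i\int(\bar z-\mu)\,dM_i,$$
and the right side has second moment $o(n)$ by (14). The central limit theorem for iid variables completes the proof. $\Box$

*Proof of Proposition 4(i).* Let a subscript $K$ indicate that subjects with $|Z|>K$ are treated as censored at time zero. For large $K$ this model satisfies Condition 2. Its information $\Sigma_K$ is finite and, as in the preceding proof, nonsingular. By (14), $Q_K/n\to\Sigma_K$ in $L_1$.

Let $|a|\le1$. The integrand of $H(\theta+a)$ is at least
$$\inf_{m>0}\sum_{|Z_j|\le K}\pi_j(t,\theta)\big(me^{a^TZ_j/2}-1\big)^2.$$
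The infimum may be restricted to $|\log m|\le K/2$. For $|x|\le K$ we have $|e^x-1|\ge e^{-K}|x|$. By (6), the infimum is therefore at least $c\,a^T(R_KV_K/R)a$.

The matrix $R_KV_K/R$ is bounded and predictable, so
$$\int(R_KV_K/R)\,dN=Q_K+O_P(\sqrt n).$$
Hence, with probability tending to one,
$$H(\theta+a)\ge cn|a|^2\quad\text{for all }|a|\le1.\tag{15}$$
Also $J(\theta)$ is then nonsingular, because $V\ge R_KV_K/R$.

Apply Lemma 3 conditionally on the covariates. With (15), it shows that $\ell(\theta+a)<\ell(\theta)$ on the sphere $|a|=C\sqrt{\log n/n}$ for a large $C$, with probability tending to one. By concavity, $\hat\theta$ exists and lies inside this sphere.

If $d=1$, apply (13) directly at the two points $\theta\pm x/\sqrt n$. Together with (15), this gives
$$\limsup_nP(\sqrt n|\hat\theta-\theta|>x)\le2e^{-cx^2/2}.\qquad\Box$$

*Proof of Proposition 4(ii).* Take $\theta=0$ and $\Gamma(t)=t$. The covariate law is a mixture of levels $k=0,1,2,\dots$. At level 0, $Z$ is uniform on $\{-1,1\}^d$ and there is no censoring.

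Suppose that the levels below $k$ have been defined, and let $K\ge1$ bound $|Z|$ on them. Choose a large integer $m=m_k$ and put
$$n=m^4,\qquad s=\frac1{4K}\sqrt{\frac{\log n}n},\qquad B=\frac{\log m}s,\qquad D=Bm^2.$$
For $j=1,\dots,m$ let $\phi_j=2\pi j/m$ and
$$v_j=(\cos\phi_j,\sin\phi_j,-1,0,\dots,0)^T,\qquad u_j=(\cos\phi_j,\sin\phi_j,1,0,\dots,0)^T.$$
Then $u_j^Tv_j=0$, and $u_i^Tv_j\le-8/m^2$ for $i\ne j$.

Level $k$ consists of the $2m$ points
$$x_j=Dv_j+Be_3,\qquad x_j^*=D(\log n)v_j,$$
where $e_3$ is the third unit vector. Each point has probability $m^{-3}$. All subjects at this level are censored at time $\tau=m^{-2}$.

Let $m_k$ increase so fast that the following hold.

- The positive levels have total probability at most $1/2$. Level 0 receives the rest.
- We have $ns^2/4>\omega_n$ at $n=m_k^4$.
- A sample of size $m_k^4$ contains no subject above level $k$, with probability tending to one.

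Condition 2 is satisfied because of level 0.

Consider samples of size $n=m_k^4$ as $k\to\infty$. With probability tending to one, each point of level $k$ occurs between $m/2$ and $2m$ times. Also the number of lower-level failures in $[0,\tau]$ is between $cm^2$ and $Cm^2$, and at least $cn$ lower-level subjects remain at risk at $\tau$.

The numbers of observed failures at the points $x_j$ and at the points $x_j^*$ converge to independent Poisson variables with mean one. Thus, with probability tending to $e^{-2}$, level $k$ has exactly one observed failure, and it occurs at some point $x_{j_0}$. We work on these events.

Let $\ell^\circ$ be the log partial likelihood of the lower-level subjects alone. Let $R^\circ(t,a)$ and $R^\bullet(t,a)$ be the sums of $Y_i(t)e^{a^TZ_i}$ over the lower levels and over level $k$. If $t^*$ is the time of the level $k$ failure, then
$$\begin{aligned}
\Delta(a)&:=\ell(a)-\ell^\circ(a)+\log n\\
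&=a^Tx_{j_0}-\log\frac{(R^\circ+R^\bullet)(t^*,a)}n-\sum_t\log\Big(1+\frac{R^\bullet}{R^\circ}(t,a)\Big).
\end{aligned}$$
The sum runs over the lower-level failure times in $[0,\tau]$. For $|a|\le2s$ and $t\le\tau$ we have $cn\le R^\circ\le Cn$. The constants here and below do not depend on $k$.

At $a=0$ we have $R^\bullet\le Cm^2$, so $|\Delta(0)|\le C$.

At $a=su_{j_0}$ we have $a^Tx_{j_0}=\log m$, while $a^Tz\le0$ at every other point $z$ of level $k$. Again $R^\bullet\le Cm^2$, so $\Delta(su_{j_0})\ge\log m-C$.

Now let $|a|\le s/2$ and put $w=Da^Tv_{j_0}$. A subject with covariate $x_{j_0}^*$ is at risk throughout $[0,\tau]$. Keeping one term of the sum gives
$$\Delta(a)\le B|a|+w-(w\log n-\log n)_++C\le\tfrac12\log m+C.$$

The gradient of $\ell^\circ$ at zero has second moment at most $nK^2$, and its Hessian has norm at most $nK^2$ everywhere. Since $nK^2s^2=\frac14\log m$, it follows that
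$$\sup_{|a|\le s/2}\ell(a)-\ell(0)\le\tfrac12\log m+O_P(\sqrt{\log m}),$$
$$\ell(su_{j_0})-\ell(0)\ge\tfrac34\log m-O_P(\sqrt{\log m}).$$
Outside an event of vanishing probability, we therefore have $|\hat\theta|>s/2$ and $LR>\log m=\frac14\log n$. $\Box$

*Proof of (5).* Write $Z=S\theta/|\theta|+Z^\perp$. The density of $S$ is of order $(1+|s|)^{-1-\nu}$. Also $Z^\perp=(1+S^2)^{1/2}\zeta$, where $\zeta$ is independent of $S$, is spherically symmetric in $\theta^\perp$, and satisfies $P(|\zeta|>x)\le Cx^{-1-\nu}$. In particular, $\zeta$ has finite variance. Put $s_n=n^{1/(1+\nu)}$.

By (6), the information $I$ is at least the sum of the informations of any disjoint groups of subjects. Taking the group with $|Z|\le K$ and using (14), we get $I\ge cn\,\mathrm{Id}$ with probability tending to one.

A pair with $S_i,S_j\ge0$ and $|S_i-S_j|\le1$ has information at least $c(Z_i-Z_j)^{\otimes2}$. Indeed, the two weights are comparable, and with probability at least $c$ a failure is observed while both subjects are at risk.

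Each interval $[k,k+1)$ with $s_n\le k\le2s_n$ has probability of order $1/n$ under the law of $S$. With probability tending to one, at least $cs_n$ of these intervals contain two of the $S_i$. Choose one pair from each such interval, using only the $S_i$. The law of large numbers for the $\zeta_i$ gives, simultaneously for all $a$,
$$a^TIa\ge cs_n^3|a^\perp|^2-Cs_n|a|^2.$$
Combining the two lower bounds, we have with probability tending to one
$$a^TIa\ge c\big(n|a|^2+s_n^3|a^\perp|^2\big).\tag{16}$$

Let $d_i=\min_{j\ne i}|S_i-S_j|$ and $\gamma_i=|Z_i^\perp|/(1+d_i/L)$. By (3) and (16),
$$\lambda\le C\big(L/\sqrt n+s_n^{-3/2}\max_i\gamma_i\big).$$
For $y\le|s|/2$ we have $P(d_1\le y\mid S_1=s)\le Cny(1+|s|)^{-1-\nu}$. Integration in $y$ gives
$$(1+|s|)^{1+\nu}E\big\{(1+d_1/L)^{-1-\nu}\mid S_1=s\big\}\le CL\min\{(1+|s|)^{1+\nu},n\}.$$
The mean of the right side under the law of $S$ is at most $CLs_n$. The tail bound for $\zeta$ now yields
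$$P\big(\max_i\gamma_i>\epsilon s_n^{3/2}\big)\le C\epsilon^{-1-\nu}nLs_n\,s_n^{-3(1+\nu)/2}=C\epsilon^{-1-\nu}Ls_n^{(1-\nu)/2}.$$
This tends to zero because $\nu>1$. Thus $\lambda\to_P0$. Proposition 1 gives $I^{1/2}(\hat\theta-\theta)=O_P(1)$, and the rate in (5) follows from (16). $\Box$
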